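# One Extra Draft Asymptotically Matches Optimal Multi-Draft Speculative Decoding under Light-Tailed I.I.D. Logit Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Draft Speculative Decoding (MDSD), a drafter proposes a random set of tokens, and a verifier turns it into an exact sample from the target model. The best acceptance rate for a given draft distribution is known. This paper asks which draft distribution should be used. We consider one decoding step in which the target logits equal the draft logits plus i.i.d. errors $\varepsilon_i$ with $\mathbb E e^{2\varepsilon_i}<\infty$. We give an explicit sampling method that does not use the error law: it makes the *odds* of drafting a token proportional to its draft probability, with a correction that costs one draft. For all large $n$, its expected rejection rate with $n+1$ drafts is at most that of the best $n$-draft scheme designed for the true error law, plus $e^{-\Omega(n)}$. This holds uniformly over vocabularies and draft models, and no method that is not told the error law can do without the extra draft. For Gaussian errors, successive sampling (Gumbel-top-$k$) needs $(1.2984\ldots+o(1))n$ drafts for the same guarantee. No constant multiple of $n$ suffices for sampling with replacement, greedy drafts, or conditional Poisson sampling.

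## 1 Introduction

Speculative decoding [1, 2] accelerates a large language model by letting a small model guess tokens that the large model checks in parallel. MDSD makes several guesses for the same position. Its performance depends on how the guesses are sampled and on how they are verified.

The limits of verification are now well understood. Sun et al. [3] cast it as an optimal transport problem. Hu et al. [4] expressed the optimal acceptance rate of any draft distribution as a subset selection problem, and Thomas and Pal [5] gave a verifier that approaches this rate for i.i.d. drafts.

Much less is known about drafting. Hu et al. compared sampling with replacement, conditional Poisson sampling (CPS), and a greedy construction. They found that the choice matters and that the winner changes with the temperature. This leaves two questions:

(1) Among all distributions on sets of $n$ tokens, which is best, and how much must the drafter know about its own errors to use it?

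(2) How many drafts do the existing sampling methods waste?

These questions require a model of the drafter's uncertainty, since a drafter that knows the target needs only one draft. We take the target logits to be the draft logits plus independent errors, and answer both questions in this model for large $n$. Our contributions are:

- We reduce the design of the joint draft distribution to the choice of one inclusion probability per token. For arbitrary uncertainty this relaxation is far from tight [6]. For independent errors with bounded normalized second moments, we show that $O(\sqrt n)$ extra drafts close the gap up to $e^{-\Omega(\sqrt n)}$ (Theorems 3 and 8).
- For i.i.d. errors with $\mathbb E e^{2\varepsilon_i}<\infty$ and large $n$, we construct one method whose $n+1$ drafts match every $n$-draft scheme up to $e^{-\Omega(n)}$. The competing scheme may depend on the error law, while ours does not (Theorem 5 and Corollary 6).
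- We prove that such a guarantee is impossible without the extra draft (Theorem 7).
- For Gaussian errors, we determine the worst-case asymptotic overhead of four existing methods. It is exactly $1.2984\ldots$ for successive sampling and unbounded for the other three (Theorem 9). Combining greedy drafts with CPS brings it down to $1$ (Theorem 10).

## 2 Preliminaries

### 2.1 Multi-Draft Speculative Decoding

Let $\Sigma$ be a finite vocabulary, $p$ the target distribution, and $q$ the output of the draft model, with all $q_i>0$. For a vector $v$, write $v(A)=\sum_{i\in A}v_i$.

An *$n$-draft distribution* $D$ is the law of a nonempty random set $S\subseteq\Sigma$ with $|S|\le n$. A verifier knows $p$ and $D$, sees $S$, and outputs $Y\sim p$. It rejects if $Y\notin S$. By the subset selection formula of Hu et al. [4, Section 3], the smallest rejection probability is

$$
r(p,D)=1-\alpha^*(p,D)=\max_{A\subseteq\Sigma}\big[\Pr(S\cap A=\varnothing)-p(\Sigma\setminus A)\big].\tag{1}
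$$

We compare with the following ways to draw $m$ drafts, all discussed in [4].

- **With replacement:** draw $m$ independent tokens from $q$.
- **Successive sampling (SS):** draw from $q$, delete the token, renormalize, and repeat. Equivalently, take the first $m$ arrivals of independent exponential clocks with rates proportional to $q$.
- **CPS:** choose an $m$-set with probability proportional to $\prod_{i\in S}q_i$.
- **Greedy:** take the $m-1$ most likely tokens and draw one more from the renormalized remainder.

We assume $n<|\Sigma|$. A method that samples without replacement and is allowed at least $|\Sigma|$ drafts takes the whole vocabulary.

### 2.2 Draft Design under Logit Errors

Write $\xi_i=e^{\varepsilon_i}$, where $\varepsilon_i$ is the error in the $i$th logit. Then

$$
p_i=\frac{q_i\xi_i}{\sum_j q_j\xi_j}.
$$

Throughout, the $\xi_i$ are independent and have mean one. Other finite means can be absorbed into $q$. When they are i.i.d., $\xi$ denotes one of them. *Gaussian errors* means $\varepsilon_i\sim N(-\sigma^2/2,\sigma^2)$ for a fixed $\sigma>0$.

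The drafts are drawn independently of the errors, and the verifier sees the realized $p$. Define

$$
R(D)=\mathbb E\,r(p,D),\qquad R_n^*=\min\{R(D):D\text{ is an }n\text{-draft distribution}\}.
$$

Thus $R_n^*$ is optimized over both drafting and verification, with full knowledge of $q$ and the error law.

We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$ and fix a number $b$ such that

$$
\mathbb E[\xi_i;\xi_i\le b]\ge 7/8\qquad\text{for all }i.
$$

If $\mathbb E\xi_i^2\le\kappa$ for all $i$, then $b=8\kappa$ works. Asymptotic constants may depend on the error law and other fixed parameters, but never on $q$ or $\Sigma$.

Related work is in Appendix A, and all proofs are in Appendix B.

## 3 Optimal Draft Design as a Quantile Problem

### 3.1 Relaxation to Inclusion Probabilities

A token cannot be accepted more often than it is drafted. For $a\in[0,1]^\Sigma$, put

$$
L(a)=\sum_i\mathbb E(p_i-a_i)_+,\qquad L_n^*=\min_{a(\Sigma)\le n}L(a).
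$$

**Lemma 1.** *If $a_i=\Pr(i\in S)$ under $D$, then $R(D)\ge L(a)$. Hence $R_n^*\ge L_n^*$.*

This is an average-case form of the meta-converse for channel simulation [6]. Minimizing $L$ is a newsvendor problem, whose solution places every $a_i$ at a common quantile of $p_i$.

### 3.2 Proportional Odds

For a budget $0<k<|\Sigma|$, let $\lambda>0$ be the unique number for which

$$
x_i=\lambda q_i,\qquad \pi_i=\frac{x_i}{1+x_i},\qquad \sum_i\pi_i=k.\tag{2}
$$

The budget is $k=n$ unless stated otherwise. Define also

$$
T=\frac12\sum_i\min(x_i,4),\qquad Z=\sum_i x_i\xi_i,\qquad Z_{-j}=Z-x_j\xi_j.
$$

Since $p_j=x_j\xi_j/Z$,

$$
p_j-\pi_j=\pi_j\,\frac{\xi_j-Z_{-j}}{Z}.\tag{3}
$$

So $p_j>\pi_j$ exactly when $\xi_j>Z_{-j}$. For i.i.d. errors, the probability of this event depends on $j$ only through the one term missing from $Z$. This suggests that $\pi$ is close to a common quantile, whatever the error law. The next theorem bounds the effect of the missing term.

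**Theorem 2.** *Suppose the errors are i.i.d., and let $d_j=\pi_j+\pi_j^2/T$. Then $d(\Sigma)\le n+\frac12$ and*

$$
L_n^*\ge\sum_j\mathbb E\big[(p_j-d_j)_+;\,Z_{-j}\ge T\big].
$$

### 3.3 From Inclusion Probabilities to Draft Sets

The relaxation ignores that only one draft can be accepted, so drafts compete with each other. To control this competition, say that $D$ *covers $a$ with slack $\delta\ge0$* if

$$
\Pr(S\cap A=\varnothing)\le\prod_{i\in A}(1-a_i)+\delta\qquad\text{for all }A\subseteq\Sigma.\tag{4}
$$

**Theorem 3.** *Let the errors be independent, and define $\pi,T,Z$ with budget $k$. Let $\theta\ge2\max_i\mathbb E[\xi_i;\xi_i>k/2]$. If $\pi_i\le a_i\le1$ for all $i$ and $D$ covers $a$ with slack $\delta$, then*

$$
R(D)\le\sum_{j:\,a_j<1}\mathbb E\big[(p_j-(1-\theta)a_j)_+;\,Z_{-j}\ge T\big]+\delta+2e^{-k/(128b)}.
$$

Apart from the two error terms, competition therefore costs only a fraction $\theta$ of each inclusion probability. For i.i.d. errors with $\mathbb E\xi^2<\infty$ and $k=n$, this fraction is $o(1/n)$, which amounts to less than one draft.

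## 4 An Odds-Proportional Approach for Selecting Draft Tokens

### 4.1 Draft Construction

Given $q$, $n$, and an integer $K\ge1$, define $D_{n,K}$ as follows.

1. Solve (2) and set
$$
a_i=\min\Big\{1,\ \pi_i+\frac{\pi_i^2}{T}+\Big(K-\frac12\Big)\frac{\pi_i}{n}\Big\}.\tag{5}
$$
These numbers sum to at most $n+K$. Raise them by any fixed rule, within $[0,1]$, until the sum is $\min(n+K,|\Sigma|)$.
2. Apply pivotal sampling [7, 8]. Take the first two fractional coordinates. The points of $[0,1]^2$ with the same sum form a segment. Move to one of its endpoints at random, preserving the mean. Repeat until no coordinate is fractional.
3. Draft the tokens whose coordinate is $1$.

The construction does not use the error law. Once $\lambda$ is found, it takes $O(|\Sigma|)$ arithmetic operations. The following properties of pivotal sampling are standard.

**Lemma 4.** *Pivotal sampling from a vector with positive integer sum $m$ selects $m$ tokens. It covers that vector, and every smaller one, with slack $0$. For each $A$, the probability $\Pr(S\cap A=\varnothing)$ can be computed in $O(|\Sigma|)$ operations.*

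### 4.2 Verification Algorithm

An optimal verifier follows from known tools. The function $h(A)=\Pr(S\cap A\ne\varnothing)$ is submodular. For an ordering of $\Sigma$, the successive increments of $h$ form the law of the first drafted token in that ordering.

Apply Schrijver's strongly polynomial algorithm [9] to $h-p$. Its optimality certificate is a mixture of at most $|\Sigma|$ orderings whose averaged increment vector $\nu$ satisfies

$$
\sum_i\min(\nu_i-p_i,0)=\min_A\,[h(A)-p(A)]=-r(p,D).
$$

Draw an ordering from this mixture and select the first drafted token $X$, so that $X\sim\nu$. Output $X$ with probability $\min(1,p_X/\nu_X)$. Otherwise sample from the normalization of $(p-\nu)_+$. The output has law $p$, and the rejection probability is $r(p,D)$. By Lemma 4, this takes polynomially many arithmetic operations for $D_{n,K}$.

### 4.3 Optimality

**Theorem 5.** *Suppose the errors are i.i.d. and $K\ge\max\{1,\,10n\,\mathbb E[\xi;\xi>n/2]\}$. For every $q$,*

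$$
R(D_{n,K})\le L_n^*+2e^{-n/(128b)}\le R_n^*+2e^{-n/(128b)}.
$$

*The same bounds, increased by $\delta$, hold for every distribution that covers (5) with slack $\delta$.*

A finite mean alone allows $K=o(n)$. With a second moment,

$$
10n\,\mathbb E[\xi;\xi>n/2]\le20\,\mathbb E[\xi^2;\xi>n/2]\longrightarrow0.\tag{6}
$$

Thus $K=\lceil20\,\mathbb E\xi^2\rceil$ works for every $n$, and $K=1$ works eventually. This gives our main result.

**Corollary 6 (One extra draft).** *Suppose the errors are i.i.d. with $\mathbb E\xi^2<\infty$. There is an $n_0$, depending only on the error law, such that for all $n\ge n_0$:*

*(a) For every vocabulary and every $q$,*
$$
R(D_{n,1})\le R_n^*+2e^{-n/(128b)}.
$$

*(b) If the errors are Gaussian and $q$ has mass at least $e^{-n^{1/3}}$ outside its $2n$ most likely tokens, then $R(D_{n,1})<R_n^*$.*

Because $D_{n,1}$ ignores the error law, part (a) can be averaged over contexts with different $q$ and different error laws, provided they share $b$ and $n_0$. The competitor may be told the error law in each context.

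The extra draft is necessary.

**Theorem 7.** *There are two i.i.d. error laws with $\mathbb E\xi^2<\infty$ and a constant $c>0$ with the following property. For every large $n$ there is a $q$ for which every $n$-draft distribution $D$ satisfies $R(D)\ge R_n^*+cn^{-5}$ under at least one of the two laws.*

### 4.4 Token-Dependent Errors

Some logits may be less reliable than others. If the error laws are known, we can round a minimizer of $L$ directly.

**Theorem 8.** *Suppose the errors are independent with $\mathbb E\xi_i^2\le\kappa$ for all $i$. For every integer $k\ge8\kappa$, a minimizer of $L$ can be rounded to a distribution $D$ with at most $n+k+\lceil8\kappa n/k\rceil$ drafts and*

$$
R(D)\le L_n^*+2e^{-k/(1024\kappa)}.
$$

For fixed $\kappa$, taking $k$ of order $\sqrt n$ matches $R_n^*$ up to $e^{-\Omega(\sqrt n)}$ with $n+O(\sqrt n)$ drafts.

## 5 Comparison of Draft Sampling Methods

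Every method in this section is paired with its optimal verifier, so all losses come from drafting. Let

$$
c_{\rm SS}=\max_{z>0}\frac{1-e^{-z}}{z/(1+z)}=1.2984\ldots
$$

This ratio compares the inclusion curves of SS and of proportional odds when they treat rare tokens equally. SS spends too many drafts on tokens of intermediate probability.

**Theorem 9.**

*(a) Suppose the errors are i.i.d. with $\mathbb E\xi^2<\infty$, and fix $c>c_{\rm SS}$. For large $n$ and every $q$, SS with $\lceil cn\rceil$ drafts has $R\le R_n^*+e^{-\Omega(n)}$.*

*(b) Suppose the errors are Gaussian. Consider SS with $1\le c<c_{\rm SS}$, or any of sampling with replacement, greedy, and CPS with any fixed $c\ge1$. There are distributions $q^{(n)}$ on $O(n^2)$ tokens for which the method with $\lceil cn\rceil$ drafts satisfies*
$$
R/R_n^*\to\infty\qquad\text{and}\qquad R\ge e^{-O(\log^2n)}.
$$

Greedy and CPS fail for opposite reasons. Greedy drafts rare tokens too seldom, while CPS omits a dominant token too often. Combining them removes both defects.

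**Theorem 10.** *Suppose the errors are i.i.d. with $\mathbb E\xi^2<\infty$. Draft every token with $x_i>\sqrt n$, and use CPS on the other tokens to reach a total of $\lceil n+7\sqrt n\rceil+1$ drafts. For large $n$ and every $q$, this gives $R\le R_n^*+2e^{-n/(128b)}$.*

**Table 1.** Drafts needed to guarantee $R\le R_n^*+e^{-\Omega(n)}$ for all $q$, under Gaussian errors and for large $n$.

| Draft sampling method | Number of drafts |
|---|---|
| With replacement | no constant multiple of $n$ suffices |
| Greedy | no constant multiple of $n$ suffices |
| CPS | no constant multiple of $n$ suffices |
| SS | $cn$ suffices for $c>c_{\rm SS}$ and fails for $c<c_{\rm SS}$ |
| Greedy head with CPS tail | $n+O(\sqrt n)$ suffices |
| Odds-proportional | $n+1$ suffices |

## 6 Conclusion

For i.i.d. logit errors with $\mathbb E e^{2\varepsilon_i}<\infty$ and large budgets, one extra draft replaces both knowledge of the error law and optimization over draft distributions, up to an exponentially small error. The resulting rule makes inclusion odds nearly proportional to draft probabilities.

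These results concern one decoding step. Independence of the errors is a modeling assumption that we have not tested on language models, and our constants give no guarantee for budgets of a few drafts. Small budgets, correlated errors, and draft trees are not covered.

## References

[1] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[2] C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.

[3] Z. Sun et al. SpecTr: Fast speculative decoding via optimal transport. arXiv:2310.15141.

[4] Z. Hu, T. Zheng, V. Viswanathan, Z. Chen, R. A. Rossi, Y. Wu, D. Manocha, H. Huang. Towards optimal multi-draft speculative decoding. ICLR, 2025. We use the version that distinguishes SS from CPS.

[5] R. K. Thomas, A. Pal. Global resolution: Optimal multi-draft speculative sampling via convex minimization. arXiv:2511.15898.

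[6] A. Oufkir, O. Fawzi, M. Berta. Optimality of meta-converse for channel simulation. arXiv:2410.08140.

[7] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. Biometrika, 1998.

[8] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS, 2001.

[9] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Combin. Theory Ser. B, 2000.

[10] A. Khisti et al. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. arXiv:2410.18234.

[11] R. Sun et al. SpecHub: Provable acceleration to multi-draft speculative decoding. arXiv:2411.05289.

[12] T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869.

[13] S. Kobus, D. Gündüz. Speculative sampling via exponential races. arXiv:2504.15475.

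[14] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. Ann. Math. Statist., 1964.

[15] J. Bulow, P. Klemperer. Auctions versus negotiations. American Economic Review, 1996.

[16] J. N. Darroch. On the distribution of the number of successes in independent trials. Ann. Math. Statist., 1964.

## Appendix A. Related Works

### A.1 Verification and Draft Construction

The transport analyses in [3, 4, 5, 10] optimize the verifier for a fixed draft distribution. Selecting one draft and then applying single-draft verification, as in Section 4.2, is the canonical decomposition of Khisti et al. [10]. SpecHub [11] and the greedy method [4] change the draft distribution to make verification tractable, without comparing it with all other draft distributions.

Pan [12, Proposition 5] shows that, for a random target on two tokens, a single sampled chain should draft with the median target probability. This is a one-draft instance of the quantile rule in Section 3.1.

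### A.2 Channel Simulation

Kobus and Gündüz [13] connected speculative decoding with channel simulation. The closest general guarantee to ours is due to Oufkir, Fawzi and Berta [6]. Translated to our setting, their rounding uses $Cn$ i.i.d. drafts, chosen with knowledge of the law of $p$, to obtain $R\le L_n^*+e^{-C}$. They show that it is tight when $p$ is uniform on a random subset. Reaching error $e^{-\Omega(n)}$ through that bound takes order $n^2$ drafts. Under our error model, Corollary 6 uses $n+1$ drafts and no knowledge of the error law.

### A.3 Survey Sampling and Auctions

The curve $x/(1+x)$ is Hájek's approximation to the inclusion probabilities of CPS [14]. Here it arises from the quantiles of a perturbed softmax. Pivotal sampling and its negative correlation property come from [7, 8]. The form of Corollary 6 is inspired by Bulow and Klemperer [15], who showed that one extra bidder can replace knowledge of the value distribution in an auction. Our proof does not use theirs.

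## Appendix B. Proofs

Put $y_i=\min(x_i,4)$. Considering $x_i\le4$ and $x_i>4$ separately gives $\pi_i\le y_i\le5\pi_i$ and $4\pi_i^2\le y_i$. Since $y(\Sigma)=2T$, for budget $k$ we obtain

$$
T\ge k/2,\qquad \sum_i\pi_i^2/T\le1/2.\tag{7}
$$

We also use a standard inequality for independent nonnegative variables $U_i$ and $t>0$:

$$
\Pr\Big(\sum_iU_i\le\sum_i\mathbb EU_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb EU_i^2}\Big).\tag{8}
$$

It follows from Chernoff's method and the bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$.

### Proof of Lemma 1

Take $A=\{i:p_i>a_i\}$ in (1), and use $\Pr(S\cap A=\varnothing)\ge1-a(A)$. Then take expectations. For an $n$-draft distribution, $a(\Sigma)=\mathbb E|S|\le n$. ∎

### Proof of Theorem 2

The bound on $d(\Sigma)$ follows from (7). Let the $\xi'_j$ be fresh independent copies of $\xi$, and define

$$
E_j=\{\xi_j>Z_{-j}+x_j\xi'_j\}.
$$

The right side of this inequality is independent of $\xi_j$ and has the law of $Z$. Hence all the events $E_j$ have the same probability $\gamma$. If $a(\Sigma)\le n=\pi(\Sigma)$, then

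$$
L(a)\ge\sum_j\mathbb E[p_j-a_j;E_j]\ge\sum_j\mathbb E[p_j;E_j]-n\gamma=\sum_j\mathbb E[p_j-\pi_j;E_j].
$$

By (3), $p_j\ge\pi_j$ on $E_j$, so every integrand in the last sum is nonnegative.

Condition on the original errors, and suppose that $Z_{-j}\ge T$ and $p_j>d_j$. Then $\xi_j>Z_{-j}$ by (3), so $Z\ge(1+x_j)T$. By Markov's inequality, $E_j$ has conditional probability at least $1-x_j/(\xi_j-Z_{-j})$. Using (3) again, the conditional expectation of $(p_j-\pi_j)\mathbf 1_{E_j}$ is at least

$$
p_j-\pi_j-\frac{\pi_jx_j}{Z}\ge p_j-\pi_j-\frac{\pi_j^2}{T}=p_j-d_j.
$$

Integrating and summing over $j$ proves the theorem. ∎

### Proof of Theorem 3

We may assume $k\ge88b$, since otherwise the bound exceeds $1$. As $b\ge7/8$, (7) gives $T\ge44b\ge38$. Write

$$
w_i=x_i\xi_i,\qquad \rho(A)=\prod_{i\in A}(1-a_i),\qquad \Phi(A)=\rho(A)-\frac{w(\Sigma\setminus A)}{Z}.
$$

By (1) and (4), $r(p,D)\le\delta+\max_A\Phi(A)$.

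**Step 1: a maximizing set contains only large errors.** Let $U_i=y_i\xi_i\mathbf 1\{\xi_i\le b\}$. Then $\sum_i\mathbb EU_i\ge7T/4$ and $\sum_i\mathbb EU_i^2\le8bT$. By (8), the event

$$
\mathcal G=\Big\{\sum_iU_i\ge5T/4\Big\}
$$

fails with probability at most $e^{-T/(64b)}\le e^{-k/(128b)}$.

Fix errors in $\mathcal G$. Let $A$ maximize $\Phi$, and suppose $\Phi(A)>e^{-k/(40b)}$. Then $a_j<1$ for all $j\in A$. Also $\pi(A)<k/(40b)$, because $\Phi(A)\le e^{-\pi(A)}$. Writing $W=w(\Sigma\setminus A)$, we get

$$
W\ge\sum_{i\notin A}U_i\ge\frac{5T}4-5b\,\pi(A)\ge T.\tag{9}
$$

If some $j\in A$ had $\xi_j\le T$, then $W+w_j\le(1+x_j)W$. Since $1/(1-a_j)\ge1+x_j$, this would give

$$
\Phi(A\setminus\{j\})\ge(1+x_j)\Phi(A)>\Phi(A),
$$

a contradiction. Thus $\xi_j>T$ for all $j\in A$.

**Step 2: bound the set by single tokens.** We replace large errors by typical ones. Set $\eta_i=\xi_i$ if $\xi_i\le T$. Otherwise draw $\eta_i$ afresh from the law of $\xi_i$ conditioned on $\xi_i\le T$. This conditional law has mean at most $1$. Define

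$$
B_j=\sum_{i\ne j}x_i\eta_i,\qquad g_j=\big(w_j-a_j(w_j+B_j)\big)_+\,\mathbf 1\{B_j\ge T\}.
$$

Let $\bar g_j$ be the conditional expectation of $g_j$ given the original errors.

Consider the errors and the set $A$ from Step 1, and let $j\in A$. Errors at most $b$ are not replaced, so (9) implies $B_j\ge T$. We have $\eta_i\le\xi_i$ for all $i$, and every error in $A$ is replaced. The conditional mean of $B_j$ is therefore at most $W+x(A\setminus\{j\})$. Hence

$$
\bar g_j\ge(1-a_j)w_j-a_j\big(W+x(A\setminus\{j\})\big).
$$

Put $o_j=a_j/(1-a_j)$, so that $o_j\ge x_j$. Solve for $w_j$ and sum over $A$. With all indices ranging over $A$, and using $W\ge2$,

$$
\begin{aligned}
Z&\le W\Big(1+\sum_jo_j\Big)+2\sum_{i<j}o_io_j+\sum_j\frac{\bar g_j}{1-a_j}\\
&\le W\prod_j(1+o_j)+\sum_j\frac{\bar g_j}{1-a_j}.
\end{aligned}
$$

The product equals $1/\rho(A)$, and $\rho(A)\le1-a_j$ for $j\in A$. Multiplying by $\rho(A)/Z$ gives $\Phi(A)\le\sum_{j\in A}\bar g_j/Z$. Together with Step 1, this yields

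$$
R(D)\le\sum_{j\in\Sigma}\mathbb E\frac{g_j}{Z}+\delta+2e^{-k/(128b)}.\tag{10}
$$

**Step 3: restore the large errors.** Let $\zeta_i=\xi_i\mathbf 1\{\xi_i>T\}$. Whatever the value of $\zeta_i$, the conditional law of $\eta_i$ is that of $\xi_i$ given $\xi_i\le T$. So $\eta_i$ and $\zeta_i$ are independent. Moreover, $\eta_i\le\xi_i\le\eta_i+\zeta_i$.

Fix $j$. Let $\mathcal F$ be generated by $\xi_j$ and $(\eta_i)_{i\ne j}$, and put $Z_0=w_j+B_j$. Both $g_j$ and $Z_0$ are $\mathcal F$-measurable. On $\{g_j>0\}$ we have $Z_0\ge T$, so

$$
1-\frac{Z_0}{Z}\le\sum_{i\ne j}\frac{x_i\zeta_i}{T+x_i\zeta_i}\le\sum_{i\ne j}\frac{\pi_i\zeta_i}{T}.
$$

The second inequality holds because each $\zeta_i$ is either $0$ or greater than $T$. The last sum is independent of $\mathcal F$, and its mean is at most $(k/T)\max_i\mathbb E\zeta_i\le\theta$. On $\{g_j>0\}$, it follows that

$$
\mathbb E\Big[\frac{g_j}Z\,\Big|\,\mathcal F\Big]=\mathbb E\Big[p_j-a_j\frac{Z_0}Z\,\Big|\,\mathcal F\Big]\le\mathbb E\big[(p_j-(1-\theta)a_j)_+\,\big|\,\mathcal F\big].
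$$

Finally, $g_j>0$ implies $a_j<1$ and $Z_{-j}\ge B_j\ge T$. Substituting in (10) completes the proof. ∎

### Proof of Lemma 4

Each move preserves the sum and makes at least one more coordinate integral. A single fractional coordinate cannot remain, because the sum is an integer.

Let $v$ be the current vector. Along a move, $\prod_{i\in A}(1-v_i)$ is affine or a concave quadratic, so its expectation cannot increase. Its final value is $\mathbf 1\{S\cap A=\varnothing\}$. This proves (4) with $\delta=0$. Decreasing the vector only weakens (4).

After the first $i$ coordinates are processed, at most one of them is fractional. Its value is the fractional part of their original sum. To compute $\Pr(S\cap A=\varnothing)$, track the probability that no token of $A$ has been selected, split by whether the fractional coordinate belongs to $A$. Each update takes $O(1)$ operations. ∎

### Proof of Theorem 5

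We may assume $n\ge88b$. Put $\theta=2\mathbb E[\xi;\xi>n/2]$. Then $\theta\le1/4$ by the choice of $b$, and $\theta\le K/(5n)$ by hypothesis. Also $d_j\le5\pi_j/4$, since $T\ge38$. Whenever $a_j<1$ in (5),

$$
(1-\theta)a_j\ge d_j-\frac{K\pi_j}{4n}+\frac34\cdot\frac{K\pi_j}{2n}\ge d_j+\frac{\pi_j}{8n}.
$$

If $D$ covers (5) with slack $\delta$, Theorem 3 therefore gives

$$
R(D)\le\sum_{j:\,a_j<1}\mathbb E\Big[\Big(p_j-d_j-\frac{\pi_j}{8n}\Big)_+;\,Z_{-j}\ge T\Big]+\delta+2e^{-n/(128b)}.\tag{11}
$$

The sum is at most $L_n^*$ by Theorem 2, and $L_n^*\le R_n^*$ by Lemma 1. By Lemma 4, we may take $\delta=0$ for $D_{n,K}$. ∎

### Proof of Corollary 6

Part (a) follows from Theorem 5 and (6).

For (b), let $J$ be the set of tokens outside the $2n$ most likely, and put $t=q(J)$. For $j\in J$ we have $\pi_j\le1/2$, so $x_j\le1$ and $\pi_j\ge x_j/2$. Since $\lambda=x(\Sigma)\ge n$, it follows that $\pi(J)\ge nt/2$ and $\lambda\le2n/t$.

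On $\mathcal G$ we have $Z_{-j}\ge5T/4-4b\ge T$. Markov's inequality gives $\Pr(Z_{-j}>2\lambda)\le1/2$. So for large $n$, the event

$$
\{T\le Z_{-j}\le2\lambda,\ \ \xi_j\ge4\lambda\}
$$

has probability at least $\frac14\Pr(\xi\ge8n/t)$. On this event, for $j\in J$,

$$
p_j\ge\frac{2x_j}{1+2x_j}\ge\frac43\pi_j\ge d_j+\frac{\pi_j}{8n}.
$$

The sum in (11) is thus smaller than the sum in Theorem 2 by at least $\frac{t}{64}\Pr(\xi\ge8n/t)$. For Gaussian errors and $t\ge e^{-n^{1/3}}$, this is at least $e^{-O(n^{2/3})}$, which exceeds $2e^{-n/(128b)}$ for large $n$. ∎

### Proof of Theorem 7

**The instance.** Both laws have $\Pr(\xi>t)=Ct^{-4}$ for $t\ge2$, where $C>0$ is small. The first puts its remaining mass at one point near $1$. The second splits it evenly between points near $1/2$ and $3/2$. Choose the points so that both means are one. Then $\xi\ge1/4$, and the values of $\beta=\mathbb E(1+\xi)^{-4}$ satisfy $0<\beta_1<\beta_2<1$.

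Let $q_0=1/2$ and $q_1=\dots=q_N=1/(2N)$, where $N$ will be large in terms of $n$. Let $D$ be an $n$-draft distribution, and put $u=\Pr(0\notin S)$. Lemma 1, symmetry and convexity give

$$
R(D)\ge\ell_N(u):=\mathbb E(p_0-1+u)_++\mathbb E\big(Np_1-(n-1+u)\big)_+.
$$

We have $Np_1\le2\xi_1$. By the law of large numbers and dominated convergence, as $N\to\infty$,

$$
\ell_N(u)\to\ell(u):=\mathbb E\Big(u-\frac1{1+\xi_0}\Big)_++\mathbb E\Big(\frac{\xi_1}{1+\xi_0}-(n-1+u)\Big)_+.
$$

These functions are uniformly Lipschitz in $u$. We can therefore take $N\ge n^2$ with $|\ell_N-\ell|\le n^{-6}$ on $[0,1]$ for both laws.

**The two laws need different values of $u$.** For $0<u\le1/3$ and $n\ge3$,

$$
\ell'(u)=C(1/u-1)^{-4}-C\beta(n-1+u)^{-4}.
$$

Hence, for $v\in[0,1]$,

$$
n^5\big(\ell(v/n)-\ell(0)\big)\to C(v^5/5-\beta v).
$$

Under law $s\in\{1,2\}$, the limit has the unique minimizer $v_s=\beta_s^{1/4}$. Let $\bar v=(v_1+v_2)/2$. For some $c_1>0$ and all large $n$, law $s$ gives $\ell(\bar v/n)\ge\ell(v_s/n)+c_1n^{-5}$.

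Choose $s=1$ if $nu\ge\bar v$, and $s=2$ otherwise. Then $\bar v/n$ lies between $v_s/n$ and $u$. By convexity of $\ell$, under law $s$,

$$
R(D)\ge\ell_N(v_s/n)+c_1n^{-5}-2n^{-6}.\tag{12}
$$

**A drafter that knows the law does better.** Put $a_0=1-v_s/n$ and $a_i=(n-1+v_s/n)/N$ for $i\ge1$. Then $a(\Sigma)=n$ and $L(a)=\ell_N(v_s/n)$.

Define $\pi$ with budget $k=n/2$. For $i\ge1$ we have $\pi_i\le k/N\le a_i$. Also $x_0=Nx_1\le k/(1-k/N)\le n-1$, so $\pi_0\le1-1/n\le a_0$. Theorem 3 applies to pivotal sampling from $a$, with $\theta=O(n^{-3})$, and gives

$$
R_n^*\le L(a)+\theta\sum_ia_i\Pr\big(p_i>(1-\theta)a_i\big)+e^{-\Omega(n)}.
$$

All errors are at least $1/4$, so $p_0\le\xi_0/(\xi_0+1/4)$ and $Np_i\le2\xi_i$ for $i\ge1$. Each event in the sum thus requires $\xi_i=\Omega(n)$ and has probability $O(n^{-4})$. Therefore $R_n^*\le\ell_N(v_s/n)+O(n^{-6})$. Combining this with (12) proves the theorem. ∎

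### Proof of Theorem 8

If $k\ge|\Sigma|$, draft every token. Otherwise define $\pi$ with budget $k$, and take $b=8\kappa$ and $\theta=4\kappa/k\le1/2$. This $\theta$ is admissible in Theorem 3, because $\mathbb E[\xi_i;\xi_i>k/2]\le2\kappa/k$. Let $a^\circ$ attain $L_n^*$, and set

$$
a_i=\min\Big\{1,\ \frac{a_i^\circ}{1-\theta}+\pi_i\Big\}.
$$

Then $a(\Sigma)\le n+8\kappa n/k+k$. Raise the sum to $\lceil a(\Sigma)\rceil$ and apply pivotal sampling. Whenever $a_i<1$, we have $(1-\theta)a_i\ge a_i^\circ$. The sum in Theorem 3 is therefore at most $L(a^\circ)$. ∎

### Proof of Theorem 9

**Part (a).** For $K=1$, (5) and (7) give

$$
a_i\le(1+3/n)\pi_i,\qquad 1-a_i\ge\frac{1-3x_i/n}{1+x_i}.\tag{13}
$$

Realize SS with exponential clocks of rates $x_i$, and let $S'$ contain the tokens that arrive by time $1+6/n$. If $x_i\le n/6$, then

$$
\Pr(i\notin S')=e^{-x_i}e^{-6x_i/n}\le\frac{1-3x_i/n}{1+x_i}\le1-a_i.
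$$

Here we used $e^{-2u}\le1-u$ on $[0,1/2]$. Any other token is absent with probability at most $e^{-n/6}$. By independence, the law of $S'$ satisfies (4) with $\delta=e^{-n/6}$.

Furthermore,

$$
\mathbb E|S'|\le(1+6/n)\sum_i(1-e^{-x_i})\le c_{\rm SS}(n+6).
$$

By Chernoff's bound, $|S'|\le cn$ except with probability $e^{-\Omega(n)}$. In that case the SS sample contains $S'$. So SS covers (5) with slack $e^{-\Omega(n)}$, and Theorem 5 applies.

**Part (b).** Put $m=\lceil cn\rceil$ and $\bar F(t)=\Pr(\xi>t)$. Standard Gaussian tail estimates give, as $t\to\infty$ and for fixed $u>1$,

$$
\log\bar F(t)\sim-\frac{\log^2t}{2\sigma^2},\qquad \mathbb E[\xi;\xi>t]\sim t\bar F(t),\qquad \frac{\bar F(ut)}{\bar F(t)}\to0.\tag{14}
$$

In this part, define $x,\pi,Z$ and (5) with budget $n-1$ and $K=1$. Applying (11) and (3) to $D_{n-1,1}$ gives

$$
R_n^*\le\sum_{j:\,a_j<1}\mathbb E[p_j;\xi_j>Z_{-j}]+e^{-\Omega(n)}.\tag{15}
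$$

*An instance for SS, sampling with replacement, and greedy.* Fix $z>0$ and $0<\epsilon\le1/10$. Take $\lfloor(1-\epsilon)(1+1/z)n\rfloor$ common tokens with $x_i=z$, and $n^2$ rare tokens with $x_i=s$. Choose $s$ so that $\pi(\Sigma)=n-1$, and put $q=x/\lambda$ with $\lambda=x(\Sigma)$. Then

$$
s\sim\epsilon/n,\qquad \lambda\sim\mu n,\qquad \mu=(1-\epsilon)(1+z)+\epsilon.
$$

Since $\sum_ix_i^2=O(n)$, (8) gives $\Pr(Z_{-j}<(1-\epsilon)\lambda)\le e^{-\Omega(n)}$ for every $j$. By (15) and (14),

$$
R_n^*\le\frac{\mathbb E[\xi;\xi>(1-\epsilon)\lambda]}{1-\epsilon}+e^{-\Omega(n)}=O(n)\,\bar F\big((1-\epsilon)\lambda\big).
$$

Suppose that at least half of the rare tokens have inclusion probability at most $(1-4\epsilon)s$. For such a token $j$, Chebyshev's inequality gives $Z_{-j}\le(1+\epsilon)\lambda$ with probability at least $1/2$. If also $\xi_j>(1-2\epsilon)\lambda$, then for large $n$,

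$$
p_j\ge\frac{(1-2\epsilon)s}{1+\epsilon+s}\ge(1-3\epsilon)s.
$$

Lemma 1 now gives $R=\Omega(n)\,\bar F((1-2\epsilon)\lambda)$, and both conclusions follow from (14). It remains to check the supposition for each method.

- **With replacement.** A rare token is included with probability at most $ms/\lambda=(c/\mu+o(1))s$. Take $z$ large.
- **Greedy.** All but at most $m$ rare tokens are included with probability at most $1/(n^2-m)=o(s)$.
- **SS.** Let $z$ attain $c_{\rm SS}$. Since $c<c_{\rm SS}$, we can choose $\epsilon$ with $(1-\epsilon)(1+1/z)(1-e^{-(1-5\epsilon)z})>c$. Except with probability $e^{-\Omega(n)}$, at least $m$ common tokens arrive by time $1-5\epsilon$. A rare token is thus included with probability at most $(1-5\epsilon)s+e^{-\Omega(n)}$.

*An instance for CPS.* Let $q$ be proportional to weight $n^5$ on token $0$ and weight $1$ on each of $n^2$ other tokens. The odds that CPS omits token $0$ are $(n^2-m+1)/(mn^5)$. For large $n$, it is therefore omitted with probability at least $1/(2mn^3)$.

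With probability at least $1/2$, the other errors sum to at most $2n^2$. If also $\xi_0>8m$, then $1-p_0\le1/(4mn^3)$. By Lemma 1,

$$
R\ge\frac{\bar F(8m)}{8mn^3}=\exp\Big(-(1+o(1))\frac{\log^2n}{2\sigma^2}\Big).
$$

On the other hand, the other tokens have total $\pi$-mass at least $n-2$. Hence $x_0\ge n^3$ and $a_0=1$. By (15),

$$
R_n^*\le n^2\Pr(\xi_1>n^3\xi_0)+e^{-\Omega(n)}=\exp\Big(-(9+o(1))\frac{\log^2n}{4\sigma^2}\Big).
$$

Both conclusions follow. ∎

### Proof of Theorem 10

We may assume that the number of drafts is less than $|\Sigma|$. Let $J=\{i:x_i\le\sqrt n\}$, and put $u_i=(1+7/\sqrt n)x_i$ for $i\in J$. For $n\ge36$, (13) gives

$$
\frac{a_i}{1-a_i}\le\frac{(1+3/n)x_i}{1-3/\sqrt n}\le u_i.
$$

For $i\notin J$ we have $1\le(1+1/\sqrt n)\pi_i$. Therefore

$$
|\Sigma\setminus J|+\sum_{i\in J}\frac{u_i}{1+u_i}\le n+7\sqrt n.
$$

The size $m$ of the CPS sample thus satisfies $m-1\ge\sum_{i\in J}u_i/(1+u_i)$.

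For $H\subseteq J$, let $e_l(H)$ be the $l$th elementary symmetric polynomial in $(u_i)_{i\in H}$. As a function of $l$, it is proportional to the law of a sum of independent Bernoulli variables with odds $u_i$. By Darroch's theorem [16], this law is unimodal, and every mode is at distance less than one from its mean. The mean is at most $m-1$, so $e_m(H)\le e_{m-1}(H)$. For $i\in J\setminus H$,

$$
e_m(H\cup\{i\})=e_m(H)+u_ie_{m-1}(H)\ge(1+u_i)e_m(H).
$$

Rescaling all weights does not change CPS. So for $A\subseteq J$,

$$
\Pr(S\cap A=\varnothing)=\frac{e_m(J\setminus A)}{e_m(J)}\le\prod_{i\in A}\frac1{1+u_i}\le\prod_{i\in A}(1-a_i).
$$

Every other set $A$ contains a token that is always drafted. The distribution therefore covers (5) with slack $0$, and Theorem 5 applies with $K=1$. ∎
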